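# A halving proof of the lowerbound for multiclass-binary reductions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fakcharoenphol and Kijsirikul use a two-player game to measure how much a multiclass-binary reduction can gain from knowing the errors of its base classifiers. Their main theorem concerns $n=2^\ell$ classes, where the errors against the correct class are $w(1)\le\cdots\le w(n-1)$. It says that a greedy adversary forces every pairing strategy to pay at least $w(1)+w(3)+w(7)+\cdots+w(n-1)$. We prove this in one paragraph, by exhibiting a set of classes that is repeatedly halved. The argument bounds each term of the sum separately. We also give short proofs of the same authors' upperbounds for two randomized strategies.

## 1 Introduction

A classifier for $n$ classes can be assembled from binary classifiers, one for each pair of classes, by comparing candidates and discarding losers until one candidate is left. DDAG [10] and Randomized-DDAG (see [3]) make one comparison at a time. ADAG [6] pairs up all the candidates in each round, and Reordering-ADAG [9] chooses these pairs using the errors of the binary classifiers. Fakcharoenphol and Kijsirikul [4] ask how much such a choice can help. Their main result, Theorem 1 of [4], is a lowerbound on the cost of every way of pairing.

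Their proof is an induction on the number of rounds. It constructs an auxiliary weight sequence from the first opponent of the correct class, shows that the surviving weights dominate this sequence, and recovers the bound by splitting a sum into three ranges and reindexing.

In this paper, we replace all of these steps with one count. Mark the correct class and the $t$ classes of least weight. Whenever the correct class meets a marked class, at least half of the marked classes are eliminated. Hence $j$ such meetings require $t+1\ge 2^j$, and the theorem follows.

Section 2 defines the game, and Section 3 contains the entire proof of the lowerbound. Section 4, which is independent of that proof, treats the upperbounds. Section 5 discusses how payoffs relate to generalization errors.

### 1.1 Related work

The games, the greedy strategy, the example showing tightness, and the components used in Section 4.1 come from [4]. The bound in Section 4.2 is that of Theorem 4 in [3]. We know of no earlier proof of the lowerbound other than the one in [4].

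Our count is related to the classical adversary argument for finding the second largest element, in which the number of elements a winner accounts for at most doubles with each comparison; see Knuth [7, Section 5.3.3]. The conditioning in Section 4.2 resembles the usual analysis of randomized quicksort [8, Chapter 1].

For knockout tournaments, Chaudhary, Molter, and Zehavi [2] study the complexity of maximizing the total value of the matches among linearly ordered players, and Adler et al. [1] bound winning probabilities under random pairings. Horen and Riezman [5] compare fixed draws. Further reductions that use error estimates are given by Songsiri, Phetkaew, and Kijsirikul [11]. No result from the literature is used in our proofs.

## 2 Class-pairing game

Alice and Bob play on a complete graph with $n$ nodes and nonnegative edge weights. Nodes stand for classes, and the weight $w(i,j)$ stands for the error of the binary classifier $A_{i,j}$.

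In the *class-elimination game*, Alice repeatedly selects two remaining nodes, and Bob deletes one of them. We say that the two nodes *meet*, and that each is an *opponent* of the other. When a single node is left, Alice pays Bob the total weight of the edges between that node and its opponents.

In the *class-pairing game*, $n=2^\ell$ and there are $\ell$ rounds. In each round, Alice selects a perfect matching of the remaining nodes, and Bob deletes one node from every pair. The payoff is defined as before. As in [4], other values of $n$ are handled by first adding dummy nodes whose edges have weight zero.

## 3 The lowerbound

Bob selects any node to be the final one, and we call it $n$. Write $w(i)=w(n,i)$, and number the other nodes so that
$$w(1)\le w(2)\le\cdots\le w(n-1).$$
Bob's *greedy strategy* keeps the node with the larger number in every pair. In the class-pairing game, node $n$ then survives and meets $\ell$ distinct opponents, one in each round.

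An example from [4] shows which bound to expect. Suppose that Alice always matches $n$ with the smallest remaining node, and pairs the others consecutively. Before round $k$, the nodes other than $n$ are the numbers $m2^{k-1}-1$ with $2\le m\le n/2^{k-1}$, since that round keeps exactly those with $m$ even and $m\ge4$. The opponents of $n$ are therefore $1,3,7,\ldots,n-1$. The theorem says that Alice cannot improve any entry of this list.

**Theorem 1** *Consider any play of the class-pairing game in which Bob is greedy. List the opponents of $n$ in increasing order, regardless of when they meet $n$, as $a_1<a_2<\cdots<a_\ell$. Then $a_j\ge 2^j-1$ for every $j$. Consequently, Bob's payoff is*
$$\sum_{j=1}^{\ell}w(a_j)\;\ge\;\sum_{j=1}^{\ell}w(2^j-1).$$

**Proof:** Fix $j$, and mark the nodes $1,2,\ldots,a_j$ and $n$. Consider any of the $j$ rounds in which $n$ meets one of $a_1,\ldots,a_j$. Every marked node that survives this round eliminates a marked node: $n$ does so by the choice of the round, and any other does so because it can only beat a smaller node. The pairs are disjoint, so at most half of the marked nodes entering the round survive it. Thus the number of marked nodes starts at $a_j+1$, never increases, is at least halved $j$ times, and ends at $1$. This gives $a_j+1\ge2^j$. The bound on the payoff follows because $w$ is nondecreasing. ∎

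Since the theorem holds in every play, it covers adaptive and randomized strategies for Alice, even if she knows all the weights and the final node. The example above attains equality for every weight sequence.

## 4 The upperbounds

We now consider two strategies for Alice that ignore the weights. The nodes are numbered as in Section 3. Bob may use any strategy that keeps node $n$, without seeing Alice's future random choices.

### 4.1 Random matchings

Let Alice choose a uniformly random perfect matching in each round of the class-pairing game. Start with every node in its own component, and merge two components when their surviving nodes meet. Whichever nodes Bob keeps, each round pairs the components uniformly at random.

Let $S_k$ be the component that merges with the component of $n$ in round $k$. It has $2^{k-1}$ elements, and by symmetry it is uniform among the subsets of $\{1,\ldots,n-1\}$ of that size. Hence
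$$\Pr[\max S_k=i]=\binom{i-1}{2^{k-1}-1}\bigg/\binom{n-1}{2^{k-1}}.$$
The opponent of $n$ in round $k$ belongs to $S_k$, so Bob earns at most $w(\max S_k)$ in this round. A greedy Bob earns exactly this amount, as he keeps the largest node of every component. Summing over the rounds proves both Theorem 2 of [4] and the optimality of greedy play asserted there.

**Theorem 2** *Against uniformly random matchings, every strategy that keeps $n$ has expected payoff at most*
$$\sum_{i=1}^{n-1}w(i)\sum_{k=1}^{\ell}\frac{\binom{i-1}{2^{k-1}-1}}{\binom{n-1}{2^{k-1}}},$$
*and the greedy strategy attains this value.*

### 4.2 Randomized-DDAG

Randomized-DDAG corresponds to the class-elimination game in which Alice selects a uniformly random pair at each step. Here $n\ge2$ is arbitrary. This time we mark the heavy nodes.

**Theorem 3** *Against uniformly random pairs, every strategy that keeps $n$ has expected payoff at most*
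$$\sum_{i=1}^{n-1}\frac{2w(i)}{n-i+1}.$$
*If all weights equal $\bar\epsilon$, this is at most $2\bar\epsilon\ln n$.*

**Proof:** For $1\le t<n$, mark the nodes $t,\ldots,n$, and let $N_t$ be the number of marked opponents of $n$. Call a step *internal* if both selected nodes are marked. An internal step deletes a marked node, so at most one occurs while exactly $m$ marked nodes remain. Given the past, and given that the step is internal, its pair is uniform among the pairs of these $m$ nodes. It therefore contains $n$ with probability $2/m$. Thus
$$\mathbf E[N_t]\le\sum_{m=2}^{n-t+1}\frac2m=\sum_{i=t}^{n-1}\frac{2}{n-i+1}.$$
With $w(0)=0$, the payoff equals $\sum_{t=1}^{n-1}(w(t)-w(t-1))N_t$. All these coefficients are nonnegative, so substituting the bound on $\mathbf E[N_t]$ and exchanging the sums proves the theorem. ∎

## 5 Discussion

Theorems 1 and 2, like their counterparts in [4], are statements about the game and need no assumption on the data. Turning an upperbound on the payoff into a bound on generalization error does need one.

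Let the query $x$ come from class $n$, and let $Z$ list the answers at $x$ of all classifiers not involving $n$. The analysis in [4] treats $Z$ as fixed. More generally, suppose that
$$\Pr[A_{i,n}(x)\ne n\mid Z]\le w(i)\qquad\text{for all } i<n. \tag{1}$$
The value of $Z$ and the algorithm's independent random choices determine a play in which $n$ wins every comparison. The actual execution follows this play until a classifier involving $n$ errs. By the union bound, the probability of a wrong prediction is at most the expected payoff. Under (1), Theorem 3 therefore gives the error bound stated in Theorem 4 of [3].

Unconditional error rates alone do not imply that bound. Take disjoint events $E_1,\ldots,E_{n-1}$, each of probability $\bar\epsilon$, where $0<\bar\epsilon\le1/(n-1)$. On $E_i$, let class $i$ win all of its comparisons, and outside $E_i$ let it lose to $n$. Each $A_{i,n}$ errs with probability $\bar\epsilon$. Yet every elimination algorithm outputs $i$ on $E_i$, and so has error $(n-1)\bar\epsilon$. For $n\ge3$, this exceeds the sum in Theorem 3.
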